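\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal C}
\newcommand{\Cad}{\mathcal C_{\rm ad}}
\newcommand{\tv}{d_{\rm TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Drift estimation with unknown dependence between the noises]{On drift parameter estimation in mixed fractional models with unknown dependence between the noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a mean-reverting equation driven by a Wiener process and a fractional Brownian motion with Hurst index $H>\frac12$, whose joint law is unknown. We construct an estimate of the drift parameter that is strongly consistent under every form of dependence and converges at rate $T^{-(2H-1)/(4H)}$. This rate is optimal for every smooth strictly mean-reverting drift. The exact minimax risk is found, and it does not depend on the shape of the drift. A known constant term in the drift produces a change of rate at $H=(1+\sqrt5)/4$, while a known linear term can make every prescribed polynomial rate unattainable. As an auxiliary result, we show that a small nonlinear perturbation of the drift can be hidden in the dependence between the noises, without changing the law of either of them.
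\end{abstract}

\maketitle

\section{Introduction}

When a model has two sources of randomness, it is usually easier to describe each of them than to say how they interact. A basic example is the mixed equation
\begin{equation}\label{gen}
dX_t=\theta a(t,X_t)\,dt+b(t,X_t)\,dB^H_t+c(t,X_t)\,dW_t ,
\end{equation}
where $W$ is a Wiener process and $B^H$ is a fractional Brownian motion (fBm) with $H>\frac12$. It can be solved without assuming that the noises are independent \cite{MS}. Kozachenko, Melnikov and Mishura \cite{KMM} posed the problem of estimating $\theta$ in this generality. They proposed an estimate of least squares type and gave sufficient conditions for its strong consistency. These conditions leave out the most common situation, that of mean reversion: the estimate is inconsistent already for the mixed Ornstein--Uhlenbeck process (Example~\ref{exOU}).

Later work specifies the joint law of the noises. For independent noises, the canonical representation of \cite{CCK} leads to a likelihood, and Chigansky and Kleptsyna \cite{CK} proved that the maximum likelihood estimate in the Ornstein--Uhlenbeck model converges at rate $T^{-1/2}$. See \cite{CZ} for local asymptotic normality and \cite{MRY} for two independent fBms. A completely correlated pair is studied in \cite{DSSV}. Chong, Delerue and Mies \cite{CDM} show that a correlation of a prescribed form changes what can be identified from high-frequency data. To our knowledge, the original question has remained open: can $\theta$ be estimated when the dependence is unknown, and how accurately?

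We answer this question for constant $b$ and mean-reverting drift. An explicit estimate converges at rate $T^{-\gamma}$, where
$$\gamma=\frac{2H-1}{4H}<\frac14,$$
uniformly over all joint laws of the noises, Gaussian or not. For constant $c$ and each smooth strictly decreasing drift with slope bounded away from $0$ and $-\infty$, no estimate does better, even in the constant. The rate also remains optimal if $W$ is required to be a Wiener process in the filtration of the pair, as in \cite{KMM}. In this smaller class our upper and lower constants differ by a factor depending only on $H$.

The estimate is a weighted version of the local Whittle estimate of scale \cite{Rob}. Rates of this type are known in Gaussian spectral estimation \cite{GRS}. The shape of the weights comes from minimax linear estimation \cite{DL}, and the risk is that of Huber \cite{Hub}. The main difficulty is the lower bound. A nonlinear drift makes the observation non-Gaussian, and one has to show that this gives no additional information. We start from the fact that a centered Lipschitz image of a Gaussian vector is an average of two Gaussian vectors, proved by a martingale embedding in Song \cite[Lemma 2.4]{Song}; see also Eldan \cite{Eld}. We prove a version for two different covariances that respects the order of time, and apply it conditionally on the low frequencies of the noise.

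Section 2 describes the model, the estimates and the risk. Section 3 collects the results on Gaussian processes. Section 4 contains the main theorems, a consequence for sequential estimation, and examples. One technical proof is deferred to the Appendix.

\section{The model and the estimates}

\subsection{Description of the model}
Fix $H\in(\frac12,1)$ and put
$$d=H-\tfrac12,\qquad \kappa^2=\Gamma(2H+1)\sin\pi H,\qquad f_H(\lambda)=\kappa^2|\lambda|^{-2d}.$$
Then $\gamma=d/(2d+1)$. A \emph{noise with spectral density} $f$ is a continuous centered Gaussian process $Z$ with $Z_0=0$ and $E(\int y\,dZ)^2=\frac1{2\pi}\int|\hat y|^2f\,d\lambda$ for step functions $y$, where $\hat y(\lambda)=\int y(t)e^{-i\lambda t}dt$. The processes $W$ and $B^H$ have densities $1$ and $f_H$.

\begin{definition}
A \emph{coupling} is any joint law of a Wiener process $W$ and an fBm $B^H$. It is \emph{adapted} if $W$ is a Wiener process in the filtration generated by $(W,B^H)$. These two classes are denoted by $\CC$ and $\Cad$.
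\end{definition}

A coupling given on $[0,T]$ extends to $\RR^+$ within the same class: continue the two processes independently according to their own conditional laws.

We observe on $[0,T]$ a solution of
\begin{equation}\label{model}
X_t=x_0+\int_0^t\big(\mu+\theta a(s,X_s)\big)ds+B^H_t+\int_0^tc(s,X_s)\,dW_s .
\end{equation}
Here $H$, $\mu$ and $a$ are known. The parameter $\theta$ belongs to a compact interval $\Theta\subset(0,\infty)$ with non-empty interior. The case $\mu=0$ is \eqref{gen} with $b\equiv1$. If $c\equiv1$, all couplings are allowed. Otherwise $X$ and $B^H$ are adapted to a filtration in which $W$ is a Wiener process. We use two sets of assumptions.
\begin{enumerate}
\item[$(A_1)$] \emph{Mean reversion}: $a$ and $c$ are measurable, $|c|\le1$, $|a(t,x)|\le K(1+|x|)$ and $xa(t,x)\le K-x^2/K$.
\item[$(A_2)$] \emph{Smooth strict mean reversion}: $c\equiv1$, $a=a(x)\in C^2(\RR)$, $-K\le a'\le-1/K$ and $|a''|\le K$.
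\end{enumerate}
Assumption $(A_2)$ implies $(A_1)$ with a larger $K$. The unit intensities are a normalization. A linear change of time and space reduces the noise $bB^H+\sigma W$ to this case and replaces $T$ by $T(b/\sigma)^{1/d}$. Constants $C$ never depend on $T$, $\theta$ or the coupling.

\subsection{Construction of the estimates}
Let $e_j(u)=\sqrt2\cos\pi ju$. For a continuous function $Z$ put
$$Z^{(j)}=T^{-1/2}\int_0^Te_j(t/T)\,dZ_t,\qquad j\ge1,$$
where the integral is defined by parts. These coefficients vanish for affine $Z$. Fix $h>0$, take $T$ large, and set
$$\rho=hT^{-\gamma},\qquad m=\big\lceil\pi^{-1}T(\kappa\rho)^{1/d}\big\rceil,\qquad p_j=\frac{1-(j/m)^d}{\sum_{k\le m}(1-(k/m)^d)} .$$
Define a Hilbert seminorm by
$$\|Z\|_T^2=\sum_{j=1}^mp_j\frac{(Z^{(j)})^2}{f_H(\pi j/T)} .$$
With $A_t=\int_0^ta(s,X_s)ds$, our estimates are
$$\widehat\theta_T=\frac1{\|A\|_T}\qquad\text{and, if }\mu\ne0,\qquad\check\theta_T=\frac{|\mu|T}{|A_T|}.$$
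The idea behind $\widehat\theta_T$ is that $X$ stays stochastically bounded. At low frequencies $\theta A$ must therefore cancel the noise, and the noise there is essentially $B^H$, whatever the coupling.

\subsection{The minimax risk}
Under $(A_2)$, let $P^T_{\theta,\nu}$ be the law of $X$ on $[0,T]$ for the coupling $\nu$. For a class $\CC'$ of couplings and any $\rho>0$, put
$$R_T(\rho,\CC')=\inf_{\tilde\theta}\ \sup_{\theta\in\Theta,\,\nu\in\CC'}\ \max_{\pm}\ P^T_{\theta,\nu}\big(\pm\log(\tilde\theta/\theta)\ge\rho\big).$$
The infimum is over all estimates with values in $[0,\infty]$. Let $\Phi$ be the standard normal distribution function, and let
\begin{equation}\label{const}
\Lambda_H=\frac{4d^2\kappa^{1/d}}{\pi(d+1)(2d+1)},\qquad z(h)=\big(\Lambda_Hh^{1/\gamma}\big)^{1/2}.
\end{equation}

\section{Auxiliary results on Gaussian processes}

We begin with the cosine coefficients of the fBm.

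\begin{lemma}\label{lcos}
Let $\xi_j=(B^H)^{(j)}f_H(\pi j/T)^{-1/2}$. Then $|E\xi_j\xi_k-\delta_{jk}|\le C/(j\vee k)$.
\end{lemma}

\begin{proof}
By self-similarity we may take $T=1$. The covariance kernel $r(t)=H(2H-1)|t|^{2d-1}$ has Fourier transform $f_H$. Hence, for $0<t<1$,
$$\int_0^1r(t-s)e_j(s)ds=f_H(\pi j)e_j(t)-\tau_j(t)-(-1)^j\tau_j(1-t),$$
where
$$\tau_j(t)=\int_0^\infty r(t+s)e_j(s)ds=-\frac{\sqrt2}{\pi j}\int_0^\infty r'(t+s)\sin(\pi js)\,ds .$$
Since $-r'$ is positive and decreasing, $|\tau_j(t)|\le C\min(j^{-1}t^{2d-1},j^{-2}t^{2d-2})$. Thus $\int_0^1|\tau_j|\le Cj^{-1-2d}$. Integrating against $e_k$ with $k\le j$ gives $|E\xi_j\xi_k-\delta_{jk}|\le C(jk)^dj^{-1-2d}\le C/j$.
\end{proof}

Next we compare Gaussian laws on $[0,T]$. By the Cameron--Martin formula, adding $\int_0^ty_sds$ to a noise with density $f$ changes its law in total variation by at most
\begin{equation}\label{CM}
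\Big(\frac1{2\pi}\int\frac{|\hat y|^2}{f}\,d\lambda\Big)^{1/2},
\end{equation}
where $y$ is extended by zero outside $[0,T]$.

\begin{lemma}\label{ltv}
Let $f_0,f_1,q$ depend on $T$. Suppose that $f_0\ge(1-o(1))f_H$ uniformly, $|f_1-f_0|\le qf_H$, $\sup q\to0$, and $\limsup\frac T{16\pi}\int q^2d\lambda\le z^2$ with $z\geq0$. Then the laws $P_0,P_1$ on $[0,T]$ of the corresponding noises satisfy $\limsup\tv(P_0,P_1)\le2\Phi(z)-1$.
\end{lemma}

\begin{proof}
Choose real step functions $y_n$ on $[0,T]$ such that the integrals $\int y_ndZ$ generate the $\sigma$-field and are independent and standard normal under $P_0$. Under $P_1$ their covariance is $I+\mathcal E$, where $\mathcal E$ is a compression of multiplication by $(f_1-f_0)/f_0$ in $L^2(f_0\,d\lambda/2\pi)$. Hence $\|\mathcal E\|\to0$ and
$$\|\mathcal E\|_{HS}^2\le\frac{1+o(1)}{2\pi}\int q^2f_H\sum_n|\hat y_n|^2d\lambda .$$
We have $\hat y_n=\frac1{2\pi}\hat y_n*\hat1_{[0,T]}$. Bessel's inequality and $|s|^{2d}\le|\lambda|^{2d}+|\lambda-s|^{2d}$ give
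$$\sum_n|\hat y_n(\lambda)|^2\le\frac1{2\pi}\int\frac{|\hat1_{[0,T]}(\lambda-s)|^2}{f_0(s)}ds\le\frac{(1+o(1))T}{f_H(\lambda)}\big(1+C|T\lambda|^{-2d}\big).$$
For each $N>0$,
$$T\int q^2|T\lambda|^{-2d}d\lambda\le CN^{1-2d}\sup q^2+N^{-2d}\,T\int q^2d\lambda,$$
so the left side tends to zero. Therefore $\limsup\frac12\|\mathcal E\|^2_{HS}\le4z^2$.

Pass to a subsequence along which $\frac12\|\mathcal E\|_{HS}^2\to s^2$. In terms of the eigenvalues $\epsilon_n$ of $\mathcal E$ and independent standard normal $\eta_n$, the log-likelihood ratio under $P_0$ is
$$\mathcal L=\frac12\sum_n\Big(\frac{\epsilon_n\eta_n^2}{1+\epsilon_n}-\log(1+\epsilon_n)\Big).$$
Since $\max|\epsilon_n|\to0$, it converges in law to $N(-s^2/2,s^2)$. So $\tv=E(1-e^{\mathcal L})_+\to2\Phi(s/2)-1$, and $s\le2z$.
\end{proof}

The following lemma splits a non-Gaussian vector into two Gaussian ones.

\begin{lemma}\label{lsplit}
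Let $Q,R$ be positive definite $n\times n$ matrices and $\Sigma=Q+R$. For $r\in[0,1]$ and $x\in\RR^n$, let $D(r,x)$ be a strictly lower triangular matrix. Suppose that $D$ is bounded, continuous and uniformly Lipschitz in $x$, and that its $i$th row depends only on $r,x_1,\dots,x_i$. Let $k(r,x)$ be the lower triangular matrix with
$$k+k^*=(I+D)\Sigma(I+D)^*-\Sigma,$$
and assume that $kQ^{-1}k^*\le R/2$. Let $\mathbf g_r$ be a Brownian motion with covariance $r\Sigma$. Then $\int_0^1(I+D(r,\mathbf g_r))d\mathbf g_r$ has the law of a sum $\mathbf w+\mathbf b$, where $\mathbf w\sim N(0,Q)$ and $\mathbf b\sim N(0,R)$.

If $Q=I$, one can also arrange that $(\mathbf w^j)_{j>i}$ is independent of $(\mathbf w^j,\mathbf b^j)_{j\le i}$ for every $i$.
\end{lemma}

\begin{proof}
Let $F(r,x)$ be the lower triangular Cholesky factor of $R-kQ^{-1}k^*$. Take independent Brownian motions $\mathbf w_r,\mathbf w'_r$ with covariances $rQ$ and $rI$. Starting from zero, solve
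$$d\mathbf b_r=kQ^{-1}d\mathbf w_r+F\,d\mathbf w'_r,\qquad d\mathbf g_r=(I+D)^{-1}(d\mathbf w_r+d\mathbf b_r),$$
with coefficients evaluated at $(r,\mathbf g_r)$. They are bounded and Lipschitz, so there is a unique strong solution. We have $d\langle\mathbf b\rangle=R\,dr$ and
$$d\langle\mathbf w+\mathbf b\rangle=(\Sigma+k+k^*)dr=(I+D)\Sigma(I+D)^*dr .$$
By L\'evy's theorem, $\mathbf b$ and $\mathbf g$ are Brownian motions with covariances $rR$ and $r\Sigma$. Also $\mathbf w_1+\mathbf b_1=\int_0^1(I+D)d\mathbf g_r$, which proves the first claim.

If $Q=I$, all coefficient matrices are lower triangular, and their leading $i\times i$ blocks depend only on $r,x_1,\dots,x_i$. The first $i$ coordinates of $(\mathbf b,\mathbf g)$ then solve a closed system driven by the first $i$ coordinates of $(\mathbf w,\mathbf w')$. This proves the second claim.
\end{proof}

We now separate the noises into slow and fast parts. Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Fix also a smooth even function $g$ with $0<g(\lambda)\le|\lambda|^{-2d}$, where equality holds for $|\lambda|\ge2$. The inverse Fourier transform $\check g$ satisfies
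\begin{equation}\label{gcheck}
|\check g(t)|\le C\min(t^{2d-1},t^{-2}),\qquad|\check g'(t)|\le Ct^{2d-2},\qquad t>0.
\end{equation}
For $t\le1$ this holds because $|\lambda|^{-2d}-g$ is integrable with compact support. For $t\ge1$ it holds because $g''$ and $(\lambda g)''$ are integrable.

For $\ell\ge1$ and $\delta\in(0,1]$ put
$$w_\ell(\lambda)=1-(1-\delta)\chi(\ell\lambda),\quad f_\ell(\lambda)=\kappa^2\ell^{2d}g(\ell\lambda),\quad w^-=1-w_\ell,\quad f^-=f_H-f_\ell .$$
Let $W^\circ,B^\circ$ be independent noises with densities $w_\ell,f_\ell$, and put $G=W^\circ+B^\circ$. Independently of them, let $\zeta=(W^-,B^-)$ be a jointly Gaussian pair of noises with densities $w^-,f^-$ and some real even cross-spectral density. All these processes are defined on $\RR$. The spectrum of $S=W^-+B^-$ lies in $|\lambda|\le2/\ell$. Hence $V=\dot S$ is a smooth stationary process with
\begin{equation}\label{slow}
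EV_t^2\le C\ell^{2d-1},\qquad E\dot V_t^2\le C\ell^{2d-3}.
\end{equation}

Let $\psi,\varphi\in C^2(\RR)$ satisfy $-K\le\psi'\le-1/K$ and $|\psi''|+|\varphi'|+|\varphi''|\le K$. Consider the equation
\begin{equation}\label{MV}
dX_t=\big(\psi(X_t)+\eps\bar\varphi_t+V_t\big)dt+dG_t,\qquad\bar\varphi_t=E[\varphi(X_t)\mid\zeta],\qquad X_0=x_0 .
\end{equation}
Picard iteration for fixed $\zeta$ gives a unique solution, measurable in $\zeta$. In \eqref{MV} the perturbation $\eps\varphi$ acts only through its conditional mean. The next theorem says that the rest of it can be hidden in the coupling.

\begin{theorem}\label{hide}
Fix $\delta$. Let $\ell$ and $\eps$ depend on $T$, with $|\eps|\ell^{2d}=O(T^{-\varkappa})$ for some $\varkappa>0$. Then there are couplings $\nu_T$, adapted if $\delta=1$, with the following property. The total variation distance on $[0,T]$ between the solution of \eqref{MV} and the solution of
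$$dY_t=\big(\psi(Y_t)+\eps\varphi(Y_t)\big)dt+dB^H_t+dW_t,\qquad Y_0=x_0,$$
under $\nu_T$ tends to zero as $T\to\infty$.
\end{theorem}

The proof is given in the Appendix.

\section{Main results}

\subsection{Strong consistency and the rate of convergence}

\begin{theorem}\label{upper}
Let $(A_1)$ hold. The following bounds are uniform over $\theta\in\Theta$, all allowed couplings, and all solutions of \eqref{model}.
\begin{enumerate}
\item[(a)] $E|\theta/\widehat\theta_T-1|^p\le C_pT^{-\gamma p}$ for every $p\ge1$. In particular, $\widehat\theta_{\lfloor T\rfloor}\to\theta$ a.s.
\item[(b)] $P\big(\pm\log(\widehat\theta_T/\theta)\ge hT^{-\gamma}\big)\le\Phi(-z(h))+o(1)$ for each sign.
\item[(c)] If $\mu\ne0$, then $E|\theta/\check\theta_T-1|^p\le C_pT^{(H-1)p}$ for every $p\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $O_*$ and $o_*$ for bounds that hold uniformly in each $L^p$ norm. Let $M=\int c\,dW$ and $N=B^H+M$. With an additional independent Wiener process $W'$, the processes $W^\pm=M\pm\int\sqrt{1-c^2}\,dW'$ are Wiener processes, and $M=\frac12(W^++W^-)$. This use of the symbols $W^\pm$ is confined to the present proof.

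The variable $U_t=\int_0^te^{-(t-s)}dN_s$ is thus a sum of three Gaussian variables with bounded variances. The process $Y=X-U$ satisfies $\dot Y=\mu+\theta a(t,X)+U$. By $(A_1)$, $Y\dot Y\le-Y^2/C+C(1+U^2)$. Hence $X_t=O_*(1)$ uniformly in $t$. Since
\begin{equation}\label{ident}
\theta A_t=X_t-x_0-\mu t-N_t
\end{equation}
and $N_T=O_*(T^H)$, statement (c) follows.

By \eqref{ident}, $\theta/\widehat\theta_T=\|N-X\|_T$. Note that $m\asymp\rho^{-2}\asymp T^{2\gamma}=o(\sqrt T)$ and $f_H(\pi m/T)\sim\rho^{-2}$. Integration by parts gives $X^{(j)}=O_*(m/\sqrt T)$ for $j\le m$, so $\|X\|_T=o_*(\rho)$. The coefficients of each of $W^\pm$ are independent and standard normal, so $\|M\|_T=O_*(\rho)$.

Write $\|B^H\|_T^2=\sum p_j\xi_j^2=1+2\Upsilon_T$. By Lemma~\ref{lcos}, the covariance matrix of $(\xi_j)_{j\le m}$ differs from $I$ by $O(\sqrt{\log m})$ in Hilbert--Schmidt norm. Moreover,
$$E\Upsilon_T=O\Big(\frac{\log m}m\Big),\qquad\operatorname{Var}\Upsilon_T\sim\frac12\sum p_j^2\sim\frac{d+1}{(2d+1)m}.$$
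The eigenvalues of this Gaussian quadratic form are $O(m^{-1}\sqrt{\log m})=o(m^{-1/2})$. So $\Upsilon_T$ is asymptotically normal, and $\Upsilon_T=O_*(\rho)$. Its law does not depend on $\theta$ or on the coupling.

Only the cross term involves the coupling. Put $\tilde p_j=p_jf_H(\pi j/T)^{-1/2}$. Then $\tilde p_j\le C\rho/m$ and
$$\sum\tilde p_j\sim\rho\,\frac{\int_0^1u^d(1-u^d)du}{\int_0^1(1-u^d)du}=\frac\rho{2d+1}.$$
By the Cauchy--Schwarz inequality,
$$|\langle B^H,M\rangle_T|\le\Big(\sum\tilde p_j\xi_j^2\Big)^{1/2}\max_\pm\Big(\sum\tilde p_j\big((W^\pm)^{(j)}\big)^2\Big)^{1/2}.$$
Each sum on the right is a Gaussian quadratic form with mean $(1+o(1))\sum\tilde p_j$ and variance $O(\rho^2/m)$. It therefore equals $\rho/(2d+1)+o_*(\rho)$. Expanding $\|N\|_T^2$ and taking the square root, we obtain
$$\theta/\widehat\theta_T=1+\Upsilon_T+r_T+o_*(\rho),\qquad|r_T|\le\frac\rho{2d+1}.$$
This gives (a); almost sure convergence follows from the Borel--Cantelli lemma. It also gives (b), because
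$$\frac{(2d\rho/(2d+1))^2}{\operatorname{Var}\Upsilon_T}\sim\frac{4d^2\rho^2m}{(d+1)(2d+1)}\to z(h)^2 .\qedhere$$
\end{proof}

\subsection{Optimality of the estimates}
The lower bounds rest on the following comparison.

\begin{proposition}\label{twopoint}
Let $(A_2)$ hold, and let $\theta_0$ be an interior point of $\Theta$. Put $\rho=hT^{-\alpha}$ with $\alpha\ge\gamma$, and $\theta_1=\theta_0e^{2\rho}$. Then
$$\inf_{\nu_0,\nu_1\in\CC}\tv\big(P^T_{\theta_0,\nu_0},P^T_{\theta_1,\nu_1}\big)\le2\Phi\Big(\sqrt{\Lambda_HT\rho^{1/\gamma}}\Big)-1+C|\mu|\rho T^{1-H}+o(1).$$
The same holds for $\Cad$, with $\Lambda_H$ replaced by a finite constant $\Lambda_H'$ that depends only on $H$.
\end{proposition}

\begin{proof}
Put $\eps=\theta_1-\theta_0$ and $\eta=1-(\theta_0/\theta_1)^2\sim4\rho$. Since $d<\frac12$, we can choose $s$ with $1/(3-2d)<s<1/2$. Let $\ell=T^{s/(2d+1)}$. Then
\begin{equation}\label{scales}
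\rho\ell^{2d}=O(T^{-\gamma(1-2s)}),\qquad\rho^2T\ell^{2d-3}\to0 .
\end{equation}
Give $\zeta$ the cross-spectral density $\varrho\sqrt{w^-f^-}$, where the even function $\varrho(\lambda)\in[0,1]$ is chosen below. Let $X$ solve \eqref{MV} with $\psi=\mu+\theta_0a$ and $\varphi=a$. By Theorem~\ref{hide}, its law is within $o(1)$ of some $P^T_{\theta_1,\nu_1}$, and $\nu_1$ is adapted if $\delta=1$. We show that it is also close to some $P^T_{\theta_0,\nu_0}$.

\emph{Step 1: reduction to Gaussian noises.}
Let $\bar X_t=E[X_t\mid\zeta]$. Then $\bar X'=\mu+\theta_1\bar\varphi+V$. So $X$ solves the equation with parameter $\theta_0$ and driving process
\begin{equation}\label{noise0}
S_t+G_t+\eps\int_0^t\bar\varphi_s\,ds=\frac{\theta_0}{\theta_1}S_t+G_t+\frac\eps{\theta_1}(\bar X_t-x_0)-\frac\eps{\theta_1}\mu t .
\end{equation}
We claim that, with $\|\cdot\|_2$ the $L^2(P)$ norm,
\begin{equation}\label{mean}
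\|\bar X'_t\|_2\le C(e^{-t/C}+\ell^{d-3/2}).
\end{equation}
Fix $u\in[0,1]$ and let $\tilde X$ solve
$$d\tilde X_t=(\psi(\tilde X_t)+\eps\bar\varphi_t+V_t)dt+dG_{t+u},\qquad\tilde X_0=x_0 .$$
Given $\zeta$, it has the law of $X$. With $y_t=\|X_{t+u}-\tilde X_t\|_2$ we therefore have
$$\|\bar X_{t+u}-\bar X_t\|_2+\|\bar\varphi_{t+u}-\bar\varphi_t\|_2\le Cy_t .$$
Gronwall's inequality on $[0,1]$ gives $y_0\le C$. The bound on $\psi'$ and \eqref{slow} give
$$y_t\le Ce^{-t/C}+C\int_0^te^{-(t-t')/C}(\ell^{d-3/2}+\eps y_{t'})\,dt' .$$
For small $\eps$, it follows that $y_t$ is bounded by the right side of \eqref{mean}. So is $\|\bar X'_{t+u}-\bar X'_t\|_2$, by the formula for $\bar X'$. The identity
$$\bar X'_t=\bar X_{t+1}-\bar X_t-\int_0^1(\bar X'_{t+u}-\bar X'_t)du$$
now proves \eqref{mean}.

The density of $G$ is at least $\delta$. Apply \eqref{CM} conditionally on $\zeta$. By \eqref{scales} and \eqref{mean}, removing the term with $\bar X$ from \eqref{noise0} costs $o(1)$ in total variation. The noise $(\theta_0/\theta_1)S+G$ has density
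$$f_1=1+f_H-\eta(w^-+f^-)+2(1-\eta)\varrho\sqrt{w^-f^-}\ \ge\ (1-\eta)f_H .$$
By \eqref{CM} again, removing the last term of \eqref{noise0} costs at most $C|\mu|\rho T^{1-H}$. It remains to find a Gaussian coupling $\nu_0$ for which the density $f_0$ of $W+B^H$ is close to $f_1$.

\emph{Step 2: general couplings.}
Let $\nu_0$ have cross-spectral density $-\varrho\sqrt{f_H}$. Then $f_0=1+f_H-2\varrho\sqrt{f_H}$, and
$$f_0-f_1=\eta(w^-+f^-)-2\varrho\big(\sqrt{f_H}+(1-\eta)\sqrt{w^-f^-}\big).$$
Choose $\varrho(\lambda)\in[0,1]$ to make this expression zero where possible, and put $\varrho=1$ elsewhere. Then $q=(f_0-f_1)/f_H$ is non-negative. It vanishes unless $|\lambda|\le2/\ell$ and $2\sqrt{f_H}<\eta(1+f_H)$, which forces $|\lambda|\le C\rho^{1/d}=o(1/\ell)$. In this range $w^-=1-\delta$, and $f^-/f_H\to1$ and $1/f_H\to0$ uniformly. Hence
$$q(\lambda)\le\Big((4+o(1))\rho-\big(2+2\sqrt{1-\delta}-o(1)\big)|\lambda|^d/\kappa\Big)_+ .$$
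Since $\int_0^1(1-u^d)^2du=2d^2/((d+1)(2d+1))$, we obtain
$$\frac T{16\pi}\int q^2d\lambda\le(1+o(1))\Big(\frac2{1+\sqrt{1-\delta}}\Big)^{1/d}\Lambda_HT\rho^{1/\gamma}.$$
Apply Lemma~\ref{ltv}, and then let $\delta\downarrow0$.

\emph{Step 3: adapted couplings.}
Take $\delta=1$, so that $w^-=0$ and $f_1=1+f_H-\eta(f_H-f_\ell)$. Let $L=(c_1/\rho)^{1/d}$, which exceeds $\ell$ for large $T$, and put
$$k(t)=-\eta\big(\check f_L(t)-\check f_\ell(t)\big)1_{\{t>0\}} .$$
Then $k\in L^1$ and $2\operatorname{Re}\hat k=-\eta(f_L-f_\ell)$. Split the integral below at $1/|\lambda|$ and integrate its tail by parts. By \eqref{gcheck},
$$\Big|\int_0^\infty\check g(t)e^{-i\lambda t}dt\Big|\le C\min(1,|\lambda|^{-2d})\le C|\lambda|^{-d}.$$
So $|\hat k(\lambda)|\le C\eta L^d|\lambda|^{-d}$, and $|\hat k|^2\le f_H$ if $c_1=c_1(H)$ is small enough.

Let $W$ be a two-sided Wiener process, and let $Z$ be an independent noise with density $f_H-|\hat k|^2$. Then
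$$B^H_t=\int_{-\infty}^t\Big(\int_0^tk(t'-u)\,dt'\Big)dW_u+Z_t$$
is an fBm, and this coupling is adapted. Here $f_0=1+f_H-\eta(f_L-f_\ell)\ge(1-\eta)f_H$, and
$$|f_0-f_1|=\eta(f_H-f_L)\le\eta f_H1_{\{|\lambda|\le2/L\}} .$$
Lemma~\ref{ltv} gives the claim with $\Lambda'_H=4c_1^{-1/d}/\pi$.
\end{proof}

We can now state the main theorem. Note that $\gamma>1-H$ exactly when $H>H_*=(1+\sqrt5)/4$.

\begin{theorem}\label{main}
Let $(A_2)$ hold.
\begin{enumerate}
\item[(a)] Suppose that $\mu=0$ or $H>H_*$. Then, for every $h>0$,
$$\lim_{T\to\infty}R_T(hT^{-\gamma},\CC)=\Phi(-z(h)),$$
and $\widehat\theta_T$ attains this limit. For adapted couplings there is $C_H<\infty$, depending only on $H$, such that
$$\Phi(-C_Hz(h))-o(1)\le R_T(hT^{-\gamma},\Cad)\le\Phi(-z(h))+o(1).$$
\item[(b)] Suppose that $\mu\ne0$ and $H\le H_*$. Then the minimax rate in both classes is $T^{H-1}$, and $\check\theta_T$ attains it:
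$$\lim_{h\to0}\liminf_{T\to\infty}R_T(hT^{H-1},\Cad)\ge\tfrac12,\qquad\lim_{h\to\infty}\limsup_{T\to\infty}R_T(hT^{H-1},\CC)=0 .$$
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{upper}. If $\theta_1=\theta_0e^{2\rho}$, every estimate satisfies at least one of $\log(\tilde\theta/\theta_0)\ge\rho$ and $\log(\tilde\theta/\theta_1)\le-\rho$. Hence
$$R_T(\rho,\CC')\ge\tfrac12\Big(1-\inf_{\nu_0,\nu_1\in\CC'}\tv\big(P^T_{\theta_0,\nu_0},P^T_{\theta_1,\nu_1}\big)\Big).$$
For (a), apply Proposition~\ref{twopoint} with $\alpha=\gamma$; in this case $|\mu|\rho T^{1-H}\to0$. For (b), apply it with $\alpha=1-H$.
\end{proof}

A sequential plan cannot improve the order of the observation time.

\begin{corollary}
In the setting of Theorem~\ref{main}(a), let $\tau$ be a stopping time of $X$, and let $\tilde\theta$ be an estimate based on the path up to $\tau$. Suppose that $P(|\log(\tilde\theta/\theta)|\ge\rho)\le\frac14$ throughout $\Theta\times\Cad$. If $\rho$ is small enough, then
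$$\sup_{\Theta\times\Cad}E\tau\ge c_H\,\rho^{-4H/(2H-1)}$$
for some $c_H>0$. A deterministic observation time of this order suffices.
\end{corollary}

\begin{proof}
Choose $h$ with $\Phi(-C_Hz(h))>\frac38$, and put $T=(h/\rho)^{1/\gamma}$. Replace $\tilde\theta$ by $1$ on $\{\tau>T\}$. For small $\rho$, this gives $\frac38\le R_T(\rho,\Cad)\le\frac14+T^{-1}\sup E\tau$. The last assertion follows from Theorem~\ref{upper}(b).
\end{proof}

\subsection{The Ornstein--Uhlenbeck and Gompertz models}

\begin{example}\label{exOU}
Let $dX_t=-\theta X_tdt+dB_t^H+dW_t$. The estimate of \cite{KMM} is
$$-\frac{\int_0^TX\,dX}{\int_0^TX^2dt}=\frac{T+x_0^2-X_T^2}{2\int_0^TX^2dt}.$$
For independent noises, the ergodic theorem shows that it tends to $\theta/(1+\Gamma(2H+1)\theta^{1-2H})\ne\theta$. In contrast, $\widehat\theta_{\lfloor T\rfloor}$ is strongly consistent under every coupling. Relative accuracy $\rho$ requires time of order $\rho^{-2}$ when independence is known \cite{CK}, and of order $\rho^{-4H/(2H-1)}$ when it is not. For $H=\frac34$, the latter is $\rho^{-6}$.
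\end{example}

\begin{example}
Let $dY_t=-\theta Y_t\log Y_t\,dt+Y_t(dB^H_t+dW_t)$ with $Y_0>0$ and an adapted coupling. Then $X=\log Y$ solves \eqref{model} with $a(x)=-x$ and $\mu=-\frac12$. The minimax rate is $T^{H-1}$ for $H\le H_*$ and $T^{-\gamma}$ for $H\ge H_*$.
\end{example}

\subsection{A drift with a known linear part}
Identity \eqref{ident} uses the fact that $\theta$ multiplies the whole restoring force. Without this structure, no polynomial rate can be guaranteed.

\begin{theorem}\label{slowrate}
For every $\alpha>0$ there is a non-constant trigonometric polynomial $\varphi$ with the following property. In the model
\begin{equation}\label{known}
dX_t=\big(-X_t+\theta\varphi(X_t)\big)dt+dB^H_t+dW_t,
\end{equation}
the law on $[0,T]$ for $\theta=0$ and independent noises is at total variation distance $o(1)$ from the law for $\theta=T^{-\alpha}$ and some adapted coupling.
\end{theorem}

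\begin{proof}
Take $\eps=T^{-\alpha}$, $\ell=T^{\alpha/(4d)}$, $\delta=1$ and $\psi(x)=-x$. Then $S+G$ is the sum of an fBm and an independent Wiener process. Let $U_t=\int_{-\infty}^te^{-(t-s)}d(S+G)_s$. Its law does not depend on $t$ or $\ell$. Fix an integer $p$ with $T\ell^{-2p(1-H)}\le1$. Choose a non-zero combination $\varphi$ of $\cos x,\dots,\cos(p+1)x$ such that $E\varphi(U_0)U_0^j=0$ for $0\le j<p$.

By \eqref{slow}, $E[U_t\mid\zeta]$ has variance at most $C\ell^{2H-2}$. The Hermite expansion of $\varphi$ starts at degree at least $p$, so Mehler's formula gives
$$\|E[\varphi(U_t)\mid\zeta]\|_2\le C\ell^{-p(1-H)}\le CT^{-1/2}.$$
The solution of \eqref{MV} satisfies
$$X_t=U_t+e^{-t}(x_0-U_0)+\eps\int_0^te^{-(t-s)}\bar\varphi_sds .$$
Gronwall's inequality gives $\|\bar\varphi_t\|_2\le C(T^{-1/2}+e^{-t/2})$, so $\eps^2E\int_0^T\bar\varphi_t^2dt\to0$. By \eqref{CM}, applied conditionally on $\zeta$, the law of $X$ is within $o(1)$ of the first law in the statement. By Theorem~\ref{hide}, it is within $o(1)$ of the second.
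\end{proof}

\begin{remark}
The substitution $Y=\int_0^Xe^{u^2}du$ turns \eqref{known} into an equation of the form \eqref{gen} with state-dependent $b=c$. So the rate of Theorem~\ref{upper} does not extend to arbitrary coefficients $b$.
\end{remark}

\appendix
\section{Proof of Theorem \ref{hide}}

Fix $\beta\in(d,\frac12)$ and put $v=V+\eps\bar\varphi$. Let $\|\cdot\|$ be the supremum norm on $[0,T]$, and let $|G|_\beta$ be the $\beta$-H\"older seminorm on $[0,T]$ over distances at most $1$. Stationarity and the Kolmogorov criterion give $E\|V\|+E|G|_\beta\le C_pT^{1/p}$ for every $p\geq1$, uniformly in $\ell$. Put $M=T^{\varkappa/2}$, and take $T$ so large that $M\ge1+E|G|_\beta$.

The solution of \eqref{MV} satisfies $dX=(\psi+\eps\varphi)(X)dt+d(S+N)$, where
$$N_t=G_t-\eps\int_0^t(\varphi(X_s)-\bar\varphi_s)ds .$$
Our aim is to write $N$, up to a small error in total variation, as the sum of a copy of $W^\circ$ and a copy of $B^\circ$, each independent of $\zeta$. In Steps 1--3 we fix $\zeta$. All constants are independent of the mesh introduced below.

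\emph{Step 1: discretization.}
Let $n$ be a large power of $2$ and $\Delta=T/n\le1/(2K)$. Let $Q$ and $R$ be the covariance matrices of the $n$ increments of $W^\circ$ and $B^\circ$ on this grid, each increment divided by $\sqrt\Delta$. Put $\Sigma=Q+R$. Then $Q\ge\delta I$. The matrix $\Sigma$ is a section of a Toeplitz matrix on $\mathbb Z^2$, denoted by the same letter. Since $\check g$ and $\check\chi$ are integrable,
\begin{equation}\label{rows}
\sum_{j\in\mathbb Z}|\Sigma_{ij}|\le C\ell^{2d}.
\end{equation}

For $x\in\RR^n$ define the Euler scheme
$$X_0=x_0,\qquad X_i=X_{i-1}+\Delta\big(\psi(X_{i-1})+v_{(i-1)\Delta}\big)+\sqrt\Delta\,x_i .$$
Let $|x|_i$ be the $\beta$-H\"older seminorm, over distances at most $1$, of the grid path $j\Delta\mapsto\sqrt\Delta\sum_{1\le l\le j}x_l$, $j\le i$. For $j\le j'\le i$ with $(j'-j)\Delta\le1$, we have
\begin{equation}\label{apriori}
\begin{aligned}
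|X_j|&\le C(1+\|v\|+|x|_i),\\
|X_{j'}-X_j|&\le C(1+\|v\|+|x|_i)\big((j'-j)\Delta\big)^\beta .
\end{aligned}
\end{equation}
Indeed, on a window of length at most $1$ starting at $j$, the sequence $Y_l=X_l-\sqrt\Delta(x_{j+1}+\dots+x_l)$ satisfies
$$|Y_l|\le(1-\Delta/K)|Y_{l-1}|+C\Delta(1+\|v\|+|x|_i).$$
Iterating over consecutive windows gives the first bound. The second then follows from the scheme.

Letting $\Delta\to0$ in \eqref{apriori} gives $\|X\|\le C(1+\|v\|+|G|_\beta)$. Hence $\|v\|\le\|V\|+C|\eps|(1+\|v\|+E|G|_\beta)$. For large $T$ this yields
\begin{equation}\label{bad}
p_T:=\frac{E\|v\|+E|G|_\beta}M\to0 .
\end{equation}

Let $\mathbf g_r$ be a Brownian motion with covariance $r\Sigma$, and put
$$\Psi_i(x)=x_i-\eps\sqrt\Delta\,\big(\varphi(X_{i-1}(x))-E\varphi(X_{i-1}(\mathbf g_1))\big).$$
The Jacobian of $\Psi$ is $I+D^0(x)$, where $D^0$ is strictly lower triangular and
\begin{equation}\label{jac}
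D^0_{ij}=-\eps\Delta\,\varphi'(X_{i-1})\prod_{l=j}^{i-2}\big(1+\Delta\psi'(X_l)\big),\qquad j<i .
\end{equation}
Let $D^1(r,x)=ED^0(x+\mathbf g_{1-r})$. Since $E\Psi(\mathbf g_1)=0$, It\^o's formula gives
$$\Psi(\mathbf g_1)=\int_0^1\big(I+D^1(r,\mathbf g_r)\big)d\mathbf g_r .$$

We truncate row by row, so as to preserve the order of time:
$$D_{ij}(r,x)=c_i(x)D^1_{ij}(r,x),\qquad c_i(x)=\min\big(1,(2-|x|_i/M)_+\big)1_{\{\|v\|\le M\}} .$$
The sequence $c_i$ is non-increasing, and $D$ has the regularity and triangular structure required in Lemma~\ref{lsplit}. By the Markov and Doob inequalities,
\begin{equation}\label{trunc}
P\Big(\Psi(\mathbf g_1)\ne\int_0^1\big(I+D(r,\mathbf g_r)\big)d\mathbf g_r\Big)\le p_T,
\end{equation}
where the probability is also averaged over $\zeta$.

\emph{Step 2: bounds for the kernels.}
Extend $D$ by zero to $\mathbb Z^2$. For a matrix $J$, let $[J]$ be the operator norm of $(|J_{ij}|)$ on square summable sequences. This norm is submultiplicative. By Schur's test, it is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. Put $(\nabla_mJ)_{ij}=J_{i+m,j}-J_{ij}$. By \eqref{jac},
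\begin{equation}\label{decay}
|D_{ij}|\le C|\eps|\Delta e^{-|i-j|\Delta/K},\qquad[D]\le C|\eps| .
\end{equation}
We claim that, for $m\ge1$ and $u=m\Delta$,
\begin{equation}\label{reg}
[\nabla_mD]+[\nabla_mD^*]\le C|\eps|Mu^\beta .
\end{equation}
For $u>1$ this follows from \eqref{decay}. Let $u\le1$, and let $\mathcal T=\{(i,j):1\le j<i\le n\}$. If both $(i,j)$ and $(i+m,j)$ lie in $\mathcal T$, write
$$(\nabla_mD)_{ij}=c_{i+m}(D^1_{i+m,j}-D^1_{ij})+(c_{i+m}-c_i)D^1_{ij}.$$
When $c_{i+m}\ne0$, we have $|x|_{i+m}\le2M$ and $\|v\|\le M$. By \eqref{apriori} and \eqref{jac}, the first term is therefore at most $C|\eps|Mu^\beta\Delta e^{-(i-j)\Delta/K}$ in absolute value.

Since $c_i$ is monotone, $\sum_i|c_{i+m}-c_i|\le m$. So the second term has absolute column sums at most $C|\eps|u$ and absolute row sums at most $C|\eps|$. The same two bounds hold for the entries where exactly one of the two pairs lies in $\mathcal T$, because each column has at most $2m$ such entries. Schur's test bounds both contributions by $C|\eps|u^{1/2}\le C|\eps|u^\beta$.

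For $D^*$, if both $(i,j)$ and $(i,j+m)$ lie in $\mathcal T$, then \eqref{jac} gives
$$|D_{i,j+m}-D_{ij}|\le C|\eps|u\Delta e^{-(i-j)\Delta/K}.$$
For each $i$ there are at most $2m$ other non-zero differences, and they are treated as before. This proves \eqref{reg}.

On $\mathbb Z^2$ put $\Gamma=D\Sigma+\Sigma D^*+D\Sigma D^*$. Let $k$ be its lower triangular part, with half of the diagonal. The $n\times n$ section of $k$ is the matrix in Lemma~\ref{lsplit}. As $\Sigma$ commutes with shifts,
$$\nabla_m\Gamma=(\nabla_mD)\Sigma(I+D^*)+\Sigma\nabla_mD^* .$$
Put $\omega=|\eps|\ell^{2d}$. Relations \eqref{rows}, \eqref{decay} and \eqref{reg} give
$$[\Gamma]\le C\omega,\qquad\max|\Gamma_{ij}|\le C\omega\Delta,\qquad[\nabla_m\Gamma]\le C\omega M(m\Delta)^\beta .$$
Moreover, $|(\nabla_mk)_{ij}|\le|(\nabla_m\Gamma)_{ij}|+|\Gamma_{ij}|1_{\{0\le j-i\le m\}}$. The last matrix has norm at most $C\omega\min(m\Delta,1)$. Consequently,
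\begin{equation}\label{kreg}
[k]+\sup_{m\ge1}(m\Delta)^{-\beta}[\nabla_mk]\le C\omega M .
\end{equation}

\emph{Step 3: the hypothesis of Lemma~\ref{lsplit}.}
For a square summable sequence $y$, let $\bar y=\Delta^{-1/2}\sum_iy_i1_{((i-1)\Delta,i\Delta]}$, and let $y^{[n]}=(y_1,\dots,y_n)$. Let $\mathcal Fy$ denote the Fourier transform of $\bar y$. For $x\in\RR^n$, the Plancherel and Cauchy--Schwarz inequalities give
$$\langle x,y^{[n]}\rangle^2\le\langle Rx,x\rangle\,\frac1{2\pi}\int\frac{|\mathcal Fy|^2}{f_\ell}\,d\lambda .$$
Since $1/f_\ell(\lambda)\le C(1+|\lambda|^{2d})$ uniformly in $\ell\ge1$, it follows that
$$\langle R^{-1}y^{[n]},y^{[n]}\rangle\le C\Big(|y|^2+\int_0^1u^{-1-2d}\|\bar y(\cdot+u)-\bar y\|_{L^2}^2\,du\Big).$$
The squared norm under the integral is the linear interpolation of its values $|\nabla_my|^2$ at the points $u=m\Delta$.

Take $y=kx$ with $x\in\RR^n$. By \eqref{kreg} and the concavity of $u^{2\beta}$, that squared norm is at most $C(\omega M)^2u^{2\beta}|x|^2$. Because $\beta>d$, the integral converges. Thus the $n\times n$ section of $k$ satisfies
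$$\|R^{-1/2}kQ^{-1/2}\|_{\rm op}\le C\delta^{-1/2}\omega M=O(T^{-\varkappa/2}).$$
For large $T$, Lemma~\ref{lsplit} therefore applies, for every $\zeta$ and every large $n$.

\emph{Step 4: passage to continuous time.}
Carry out the construction of Lemma~\ref{lsplit} with driving Brownian motions independent of $\zeta$. Its coefficients are measurable in $\zeta$. We obtain vectors $\mathbf w\sim N(0,Q)$ and $\mathbf b\sim N(0,R)$, each independent of $\zeta$. Let $W^n$, $B^n$ and $N^n$ be the linearly interpolated partial sums of $\sqrt\Delta\,\mathbf w$, $\sqrt\Delta\,\mathbf b$ and $\sqrt\Delta\,\Psi(\mathbf g_1)$. By \eqref{trunc}, the laws of $(\zeta,W^n+B^n)$ and $(\zeta,N^n)$ are within $p_T$ in total variation.

Let $n\to\infty$ with $T$ fixed. The Euler scheme driven by the increments of $G$ converges uniformly to $X$. Its conditional means converge by \eqref{apriori} and dominated convergence. Hence $(\zeta,N^n)\to(\zeta,N)$ in law. The processes $W^n$ and $B^n$ converge in law to $W^\circ$ and $B^\circ$, so the triples $(\zeta,W^n,B^n)$ are tight.

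Let $(\zeta,W',B')$ be a limit point. Then $W'$ and $B'$ are copies of $W^\circ$ and $B^\circ$, each independent of $\zeta$. Total variation is lower semicontinuous under weak convergence. So the laws of $(\zeta,W'+B')$ and $(\zeta,N)$ are within $p_T$.

Put $W=W^-+W'$ and $B^H=B^-+B'$. Their spectral densities are $1$ and $f_H$, so they form a coupling $\nu_T$. The law of $W+B^H$ is within $p_T$ of the law of $S+N$. The solution of the equation for $Y$ is a measurable function of its driving process, so \eqref{bad} gives the required convergence.

Finally, let $\delta=1$. Then $W^-=0$ and $Q=I$. For $t$ in the dyadic grid, Lemma~\ref{lsplit} shows that the increments of $W^n$ after $t$ are independent of $\zeta$ and of $(W^n,B^n)$ on $[0,t]$, taken jointly. This property passes to the limit, and then to all $t$ by continuity. Hence $\nu_T$ is adapted. \qed

\end{document}
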